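# Global stability of $SI^*V^*$ spreading processes below a threshold that depends only on the number of states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-field $SI^*V^*$ model of Nowzari, Ogura, Preciado and Pappas, with $m$ infected and $n$ vigilant states that all lead back to the susceptible state. Their condition for global stability of the disease-free equilibrium takes no account of vaccination, and they conjectured that the local condition $R_0<1$ suffices. We prove that $R_0<256^{-(m+n)}$ suffices on every graph and for all heterogeneous rates, even if contacts are reduced according to an arbitrary time-dependent schedule. This follows from a spectral criterion that contains theirs. When such schedules are allowed, the threshold must be exponentially small in $n$. For constant contacts, we show that no positive threshold works for all numbers of states, so the conjecture is false in general. We also prove the conjecture for models with one infected state and either two vigilant states or no transitions between vigilant states.

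## I. Introduction

Vaccination lowers the fraction of a population that is susceptible in the absence of disease. This fraction enters the reproduction number $R_0$, which decides whether a small outbreak dies out. A large outbreak behaves differently. If recovery protects for less time than vaccination does, an epidemic can push the susceptible fraction far above its disease-free value. It is then unclear whether any bound on $R_0$ guarantees eradication.

In this paper we show that, for a general class of compartmental network models, there is such a bound and it depends only on the number of compartments.

### Literature review

For the SIS model on a graph, the local and global thresholds coincide [2]. The same holds for the G-SEIV model [3], which has two infected states and one vigilant state.

Nowzari, Ogura, Preciado and Pappas [1] introduced the $SI^*V^*$ model in order to allow phase-type transition times. Their Theorem IV.1 gives global stability when the infection dynamics are stable in a *fully susceptible* population. Their Theorem IV.2 gives the local threshold, and they conjecture that it is also global.

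Among related single-population models, global stability under vaccine-age structure is studied in [4]. A criterion for the existence of endemic equilibria under recurrent vaccination is given in [5]. The recent work [6] treats pulse vaccination with general waning immunity. Its extinction result for temporary vaccine protection again uses the fully susceptible population. We know of no earlier global condition for the $SI^*V^*$ model that stays within a rate-independent factor of the local one.

Imperfect vaccines can create endemic equilibria below threshold [7], and chains of immune states can create oscillations above threshold [8]. Our examples oscillate below threshold and have no endemic equilibrium.

We borrow the use of noncausal multipliers from absolute stability theory [9], although ours are nonnegative measures and exploit the positivity of the state. Their construction uses a variant of Bode's gain–phase relation [10]. Our examples use the familiar device of placing time-shifted copies of one waveform on a circulant network [11].

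### Statement of contributions

We make three contributions, all for the mean-field model with temporary immunity (Assumption III.1).

First, Theorem IV.3 replaces the susceptibility $1$ in [1, Theorem IV.1] by $\min\{1,256^{m+n}S_i^*\}$, where $S_i^*$ is the disease-free susceptibility of node $i$. In particular, $R_0<256^{-(m+n)}$ implies global stability, also under time-dependent contact reductions.

Second, Theorem IV.5 shows that $R_0<1$ is enough when $m=1$ and either $n=2$ or there are no transitions between vigilant states. It also recovers the case $n=1$.

Third, we show that a loss is unavoidable in general. With constant contacts and sufficiently many states, infection can persist at arbitrarily small $R_0$ (Theorem V.2). With periodic contact reductions, it can persist at an $R_0$ that is exponentially small in $n$ (Theorem V.4). In the latter setting the exponential order in Theorem IV.3 is therefore optimal when $m=O(n)$. We do not determine the optimal order for constant contacts.

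### Organization

Section II collects two matrix lemmas, and Section III recalls the model. Section IV proves the stability results. Section V uses non-exponential transition times to construct persistent solutions. Section VI lists open questions.

## II. Preliminaries

Inequalities between vectors or matrices are entrywise, and $\rho$ denotes the spectral radius. We write $\hat F(s)=\int e^{-st}F(t)\,dt$, and likewise for measures. The mass of a nonnegative measure $Z$ is $|Z|$, and $\delta_0$ is the unit mass at $0$. The mean of a periodic function $F$ is $\langle F\rangle$.

A square matrix is *Metzler* if its off-diagonal entries are nonnegative. It is a *generator* if, in addition, its columns sum to zero. By Gershgorin's theorem, the nonzero eigenvalues of a generator have negative real part.

**Lemma II.1 (Metzler matrices [12], [13]).** *Let $W$ be Metzler and Hurwitz. Then $v^TW\le-\mathbf 1^T$ for some $v>0$. If $F\ge0$, then $W+F$ is Hurwitz if and only if $\rho(-FW^{-1})<1$.*

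**Lemma II.2 (Eigenvalues of generators).** *If $G$ is a $k\times k$ generator, then*
$$\prod_z\frac{|z|}{\operatorname{Re}z}\le2^k,$$
*where $z$ runs over the nonzero eigenvalues of $-G$, with multiplicity.*

*Proof.* For $\varepsilon>0$, let $w=(\varepsilon I-G)^{-1}\mathbf 1>0$, $D=\operatorname{diag}(w)$ and $X=(\varepsilon I-G)D$. The matrix $X$ has nonpositive off-diagonal entries and positive row and column sums. Hence $X+X^T$ is positive definite.

By the directed matrix-tree theorem [14], the determinant of such a matrix is a polynomial with nonnegative coefficients in its row sums and the moduli of its off-diagonal entries. Therefore $\det(X+X^T)\ge\det X$.

The matrix $Y=D^{-1/2}XD^{-1/2}$ is similar to $\varepsilon I-G$. In an orthonormal basis that triangularizes $Y$, the diagonal entries of $(Y+Y^T)/2$ are the real parts of the eigenvalues of $Y$. Hadamard's inequality gives
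$$\prod(\operatorname{Re}z+\varepsilon)\ge\det\frac{Y+Y^T}{2}\ge2^{-k}\det Y=2^{-k}\prod|z+\varepsilon|,$$
with products over all eigenvalues of $-G$. Cancel the factors with $z=0$ and let $\varepsilon\to0$. ∎

## III. Model description

Each node $i\in\{1,\dots,N\}$ carries a probability vector
$$p_i=[S_i,I_i^1,\dots,I_i^m,V_i^1,\dots,V_i^n]^T.$$
The mean-field dynamics of [1], with nonnegative rates, are
$$
\begin{aligned}
\dot S_i&=\sum_\ell(\gamma_i^\ell V_i^\ell-\theta_i^\ell S_i)-\lambda_iS_i,\\
\dot I_i^k&=\mathbf 1_{k=1}\lambda_iS_i-\sum_\ell\delta_i^{k\ell}I_i^k+\sum_{k'}(\varepsilon_i^{k'k}I_i^{k'}-\varepsilon_i^{kk'}I_i^k),\\
\dot V_i^\ell&=\sum_k\delta_i^{k\ell}I_i^k+\theta_i^\ell S_i-\gamma_i^\ell V_i^\ell+\sum_{\ell'}(\mu_i^{\ell'\ell}V_i^{\ell'}-\mu_i^{\ell\ell'}V_i^\ell).
\end{aligned}\tag{1}
$$
The force of infection is
$$\lambda_i=\sum_{j\ne i}u_{ij}(t)\sum_k\beta_{ij}^kI_j^k .$$
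We call the measurable functions $u_{ij}(t)\in[0,1]$ a *contact schedule*. The model of [1] is the case of *constant contacts*, $u_{ij}\equiv1$.

Let $J_i=\lambda_iS_i$, and let $e_S,e_I$ be the coordinate vectors of $S$ and $I^1$. Then (1) reads
$$\dot p_i=A_ip_i+J_i(e_I-e_S),\tag{2}$$
where the generator $A_i$ contains every transition except infection. The next assumption makes precise the exclusion of absorbing states in the local analysis of [1]. It is in force throughout.

**Assumption III.1 (Temporary immunity).** For each $i$, the state $S$ can be reached from every state of the chain generated by $A_i$.

It follows that $A_i$ is Hurwitz on the subspace of vectors with zero sum. Its unique stationary distribution $p_i^*$ has $S_i^*>0$ and no infected mass. The vectors $p_i^*$ form the *disease-free equilibrium*.

Let $\mathbf x$ collect all infected variables, and let $W_i$ be the Hurwitz block of $A_i$ indexed by the infected states. For $\sigma\in\mathbb R^N_{\ge0}$, define the block matrix $\mathcal Q(\sigma)$ and the $N\times N$ matrix $K$ by $\mathcal Q^{ii}=W_i$, $K_{ii}=0$ and, for $i\ne j$,
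$$\mathcal Q^{ij}(\sigma)=\sigma_ie_1[\beta_{ij}^1,\dots,\beta_{ij}^m],\qquad K_{ij}=-[\beta_{ij}^1,\dots,\beta_{ij}^m]W_j^{-1}e_1 .$$
By Lemma II.1,
$$\mathcal Q(\sigma)\text{ is Hurwitz}\iff\rho(\operatorname{diag}(\sigma)K)<1.\tag{3}$$
This property is preserved when $\sigma$ decreases. We set
$$R_0=\rho(\operatorname{diag}(S^*)K).$$
The matrices $\mathcal W_{xx}$ and $\mathcal Q_{xx}$ of [1] correspond to $\mathcal Q(\mathbf 1)$ and $\mathcal Q(S^*)$. Thus the global condition of [1] is $\rho(K)<1$, and the conjectured condition is $R_0<1$.

## IV. Stability analysis of $SI^*V^*$

Fix a node, drop its index, and put $d=m+n$. Define
$$\phi(t)=e_S^Te^{At}(e_S-e_I),\qquad r(t)=e_S^Te^{At}p(0)-S^*$$
for $t\ge0$, and extend both functions by zero to $t<0$. Both decay exponentially, and (2) gives
$$S(t)=S^*+r(t)-\int_0^t\phi(t-\tau)J(\tau)\,d\tau.\tag{4}$$
The kernel $\phi$ measures the depletion of susceptibles caused by one infection. The difficulty is that it can change sign.

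An integrable kernel $F$ is *copositive* if $\int h\,(F*h)\ge0$ for every bounded $h\ge0$ with compact support. This holds if $F\ge0$. By Plancherel's theorem, it also holds if $\operatorname{Re}\hat F(\mathrm i\omega)\ge0$ for all real $\omega$. Sums of copositive kernels are copositive.

A *multiplier* for the node is a finite measure $Z\ge\delta_0$ on $\mathbb R$ such that $Z*\phi$ is copositive.

**Proposition IV.1 (Multiplier criterion).** *Let $Z_i$ be a multiplier for node $i$, and let $\sigma_i=\min\{1,|Z_i|S_i^*\}$. If $\mathcal Q(\sigma)$ is Hurwitz, then for every contact schedule the disease-free equilibrium is globally asymptotically stable, and every solution converges exponentially.*

*Proof.* We first show that each node satisfies
$$\int_0^TJ\le\sigma\int_0^T\lambda+C\tag{5}$$
with $C$ independent of $T$. This is clear if $\sigma=1$, so let $\sigma=|Z|S^*$.

Put $h=J\mathbf 1_{[0,T]}$ and $y=\phi*h$. For $t\ge0$, the function $S^*+r-y$ is the susceptible component of the solution whose infection is switched off at time $T$. It is therefore nonnegative, and so $y\le S^*+r$ on all of $\mathbb R$. Copositivity and $Z-\delta_0\ge0$ give
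$$-\int hy\le\int h\,\big((Z-\delta_0)*y\big)\le(|Z|-1)\Big(S^*\!\int h+\|h\|_\infty\|r\|_1\Big).$$
Since $J$ is bounded, (4) now yields $\int_0^TJS\le\sigma\int_0^TJ+C'$. Consequently
$$0\le\int_0^T\lambda(S-\sigma)^2=\int_0^T(JS-2\sigma J+\sigma^2\lambda)\le C'-\sigma\int_0^TJ+\sigma^2\int_0^T\lambda,$$
which proves (5).

Choose $v>0$ with $v^T\mathcal Q(\sigma)\le-\mathbf 1^T$, and let $v_i^1$ be its entry at $I_i^1$. Since $u_{ij}\le1$,
$$\frac{d}{dt}v^T\mathbf x\le-\mathbf 1^T\mathbf x+\sum_iv_i^1(J_i-\sigma_i\lambda_i).$$
By (5), $\mathbf x$ is integrable on $[0,\infty)$. It is also Lipschitz, so $\mathbf x\to0$. Then $J_i\to0$, and (2) gives $p_i\to p_i^*$.

Finally, $S^*\le\sigma$, so $\mathcal Q(S^*+\varepsilon\mathbf 1)$ is Hurwitz for some $\varepsilon>0$. While all $S_i\le S_i^*+\varepsilon$, we have $\dot{\mathbf x}\le\mathcal Q(S^*+\varepsilon\mathbf 1)\mathbf x$. Together with (2), this gives
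$$|p(t)-p^*|\le Ce^{-\kappa(t-t_0)}|p(t_0)-p^*|,$$
with $C,\kappa>0$ independent of $t_0$. If $p(t_0)$ is close enough to $p^*$, this estimate keeps $S_i<S_i^*+\varepsilon$ forever. Stability and exponential convergence follow. ∎

The rates of a node may span arbitrarily many orders of magnitude. The next result shows that the mass of a multiplier can nevertheless be bounded in terms of $d$ alone.

**Proposition IV.2 (A multiplier of bounded mass).** *Every node has a multiplier with $|Z|\le256^d$.*

*Proof.* **Step 1: the transfer function.** Listing $S$ first, write
$$A=\begin{bmatrix}-\mathbf 1^T\boldsymbol\theta&\boldsymbol\gamma^T\\ \boldsymbol\theta&-B\end{bmatrix}.$$
Here $-B$ is a $d\times d$ Hurwitz matrix with $\mathbf 1^TB=\boldsymbol\gamma^T$. The Laplace transform of the time needed to reach $S$ from $I^1$ is $f(s)=\boldsymbol\gamma^T(sI+B)^{-1}e_1$. Let $g_\ell(s)$ be the corresponding transform from $V^\ell$. Block inversion gives
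$$\hat\phi(s)=\frac{1-f(s)}{\psi(s)},\qquad\psi(s)=s+\sum_\ell\theta^\ell(1-g_\ell(s)).\tag{6}$$

The matrix $\tilde A=-B+e_1\boldsymbol\gamma^T$ is a $d\times d$ generator, and
$$\det(sI-A)=\det(sI+B)\,\psi(s),\qquad\det(sI-\tilde A)=\det(sI+B)\,(1-f(s)).$$
Both $\psi$ and $1-f$ have a simple zero at $0$. Hence
$$\hat\phi(s)=\frac{\prod_{j=1}^{d-1}(s+z_j)}{\prod_{j=1}^{d}(s+\zeta_j)},\tag{7}$$
where the $z_j$ and $\zeta_j$ are the nonzero eigenvalues of $-\tilde A$ and $-A$, respectively.

Define the real function
$$L(t)=\sum_je^{-\zeta_jt}-\sum_je^{-z_jt},\qquad t>0.$$
For $z=a+\mathrm ib$ with $a>0$, put $F_z(t)=e^{-at}\cos bt$. Then
$$\int_0^\infty F_z(t)\frac{\sin\omega t}{t}\,dt=\tfrac12\operatorname{Arg}(\mathrm i\omega+z)+\tfrac12\operatorname{Arg}(\mathrm i\omega+\bar z).$$
Both lists of eigenvalues are closed under conjugation. So $L=\sum F_{\zeta_j}-\sum F_{z_j}$ and, modulo $2\pi$,
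$$\arg\hat\phi(\mathrm i\omega)=-\int_0^\infty L(t)\frac{\sin\omega t}{t}\,dt.\tag{8}$$

**Step 2: averaging over time scales.** On $[0,\infty)$, the functions $\psi$ and $1-f$ are increasing and concave, and they vanish at $0$. Any such function $G$ satisfies $0\le xG'(x)/G(x)\le1$. By (6) and (7), for $x>0$,
$$\xi(x):=-\frac{x\hat\phi'(x)}{\hat\phi(x)}=x\hat L(x)\in[-1,1].$$
Let
$$(\mathcal TF)(t)=\int_0^\infty\frac{F(tv)}{(1+v)^2}\,dv,$$
which is an average of dilations of $F$. Since $\int_0^\infty xte^{-x(t+\tau)}dx=t/(t+\tau)^2$, we have
$$(\mathcal TL)(t)=\int_0^\infty\xi(x)\,te^{-xt}\,dx.$$
Therefore
$$\left|\int_0^\infty(\mathcal TL)(t)\frac{\sin\omega t}{t}\,dt\right|=\left|\int_0^\infty\frac{\xi(x)\,\omega}{x^2+\omega^2}\,dx\right|\le\frac\pi2.\tag{9}$$
Fubini's theorem applies because $\xi$ is bounded, $\xi(x)=O(x)$ near $0$, and $\int_0^\infty e^{-xt}|\sin\omega t|\,dt\le\min\{1/x,|\omega|/x^2\}$.

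**Step 3: the cost of averaging.** Let $\|F\|=\int_0^\infty|F(t)|\,dt/t$. This norm is invariant under dilations, so $\|\mathcal TF\|\le\|F\|$. For $z=a+\mathrm ib$,
$$\|F_z-F_a\|=\int_0^\infty e^{-at}(1-\cos bt)\frac{dt}{t}=\log\frac{|z|}{a}.$$
Frullani's integral gives
$$\|F_a-\mathcal TF_a\|\le\int_0^\infty\frac{|\log v|}{(1+v)^2}\,dv=\log4.$$
Hence $\|F_z-\mathcal TF_z\|\le\log4+2\log(|z|/a)$. Sum this over the $2d-1$ roots in (7), and apply Lemma II.2 to $A$ and $\tilde A$. We obtain
$$e^{\|L-\mathcal TL\|}\le4^{2d-1}\big(2^{d+1}2^d\big)^2=256^d.\tag{10}$$

**Step 4: the multiplier.** Let $\Delta(t)=(L-\mathcal TL)(t)/t$. Define a nonnegative function $\nu$ on $\mathbb R$ by
$$\nu(t)=\max\{-\Delta(t),0\},\qquad\nu(-t)=\max\{\Delta(t),0\}\qquad(t>0).$$
Then $\int\nu=\|L-\mathcal TL\|$ and $\operatorname{Im}\hat\nu(\mathrm i\omega)=\int_0^\infty\Delta(t)\sin\omega t\,dt$. Set
$$Z=\delta_0+\sum_{k\ge1}\frac{\nu^{*k}}{k!}.$$
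Clearly $Z\ge\delta_0$, and $|Z|\le256^d$ by (10). Since $\hat Z=e^{\hat\nu}$ on the imaginary axis, (8) gives, modulo $2\pi$,
$$\arg\big(\hat Z(\mathrm i\omega)\hat\phi(\mathrm i\omega)\big)=-\int_0^\infty(\mathcal TL)(t)\frac{\sin\omega t}{t}\,dt.$$
By (9), $\operatorname{Re}(\hat Z\hat\phi)\ge0$ on that axis. Thus $Z*\phi$ is copositive. ∎

**Theorem IV.3 (Global stability of the disease-free equilibrium).** *Under Assumption III.1, let*
$$\sigma_i=\min\{1,\,256^{m+n}S_i^*\}.$$
*If $\mathcal Q(\sigma)$ is Hurwitz, then for every contact schedule the disease-free equilibrium of (1) is globally asymptotically stable, and every solution converges exponentially. In particular, this holds whenever*
$$R_0<256^{-(m+n)}.$$

*Proof.* Combine Propositions IV.1 and IV.2 with (3). For the last statement, note that $\rho(\operatorname{diag}(\sigma)K)\le256^{m+n}R_0$. ∎

**Remark IV.4 (Comparison with [1]).** Since $\sigma\le\mathbf 1$, the hypothesis holds whenever that of [1, Theorem IV.1] does. For identical nodes, the latter reads $R_0<S^*$, and $S^*$ can be arbitrarily small for fixed $m$ and $n$. We have not optimized the base $256$. For a given node, the factor $256^{m+n}$ can be replaced by $e^{\|L-\mathcal TL\|}$, which is computed from the spectra of $A$ and $\tilde A$. •

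In some classes of models no factor is needed. Case (i) below is essentially the situation of [3], and we include it for completeness.

**Theorem IV.5 (Cases in which the local threshold is global).** *The conclusion of Theorem IV.3 holds whenever $R_0<1$ in each of the following cases:*

*(i) $n=1$;*

*(ii) $m=1$ and all $\mu_i^{\ell\ell'}=0$;*

*(iii) $m=1$ and $n=2$.*

*Proof.* By Proposition IV.1 with $Z=\delta_0$, it suffices to show that $\phi$ is copositive.

(i) Let $G(t)$ be the probability that an infection lasts longer than $t$. Then (6) becomes $\hat\phi(s)=(1+\gamma\hat G(s))/(s+\gamma+\theta)$, so $\phi\ge0$.

(ii) Let $\delta$ be the total recovery rate. Then $f$ is a convex combination of the functions $\delta\gamma^\ell/((s+\delta)(s+\gamma^\ell))$. At $s=\mathrm i\omega$ with $\omega>0$, each of these has modulus less than one and negative imaginary part. So $1-f$ lies in the closed first quadrant. The same is true of $\psi=s+\sum_\ell\theta^\ell s/(s+\gamma^\ell)$. Their quotient therefore has nonnegative real part.

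(iii) Here we write state indices as subscripts. For a fixed total recovery rate $\delta$, the kernel $\phi$ is affine in the probabilities of recovering into $V^1$ and $V^2$. By convexity and symmetry, we may assume that all recoveries enter $V^1$. Put
$$\mu=\mu_{12}+\mu_{21},\qquad\theta=\theta_1+\theta_2,\qquad c=\gamma_2+\mu,\qquad e=\gamma_1+c,\qquad a=e+\theta,$$
$$D=\gamma_1\gamma_2+\gamma_1\mu_{21}+\gamma_2\mu_{12},\qquad b=D+\theta_1c+\theta_2(\gamma_1+\mu).$$
The hitting-time transforms satisfy
$$1-g_1=\frac{s(s+c)}{s^2+es+D},\qquad1-g_2=\frac{s(s+\gamma_1+\mu)}{s^2+es+D},\qquad f=\frac{\delta g_1}{s+\delta}.$$
With $q(s)=s^2+as+b$, equation (6) gives $\hat\phi=H_1+H_2$, where
$$H_1=\frac{s^2+(e+\delta)s+c\delta}{(s+\delta)q},\qquad H_2=\frac{D}{(s+\delta)q}.$$
At $s=\mathrm i\omega$, direct expansion and $e\ge c$ give
$$\operatorname{Re}H_1=\frac{\theta\omega^4+\big[eb+a\gamma_1\delta+(\theta+\gamma_1)\delta^2\big]\omega^2+bc\delta^2}{(\omega^2+\delta^2)|q|^2}\ge\frac{bc}{|q|^2}.$$
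If $a^2\ge4b$, then $H_2$ is the transform of a nonnegative function, and we are done.

Otherwise, let $\eta=2\sqrt b-a>0$ and $y=\theta+\gamma_1$. We have
$$b\le yc+\gamma_2\mu+\theta\gamma_1\le yc+\frac{c^2+y^2}{4}\le\frac{(y+2c)^2}{4}=\frac{(a+c)^2}{4},$$
so $\eta\le c$. The function $H_3=D/((s+\delta)(s+\sqrt b)^2)$ is the transform of a nonnegative function. Since $|q(\mathrm i\omega)|\le\omega^2+b$ and $D\le b$,
$$|H_2-H_3|=\frac{D\eta|\omega|}{|\mathrm i\omega+\delta|\,|q|\,(\omega^2+b)}\le\frac{bc}{|q|^2}.$$
Thus $\operatorname{Re}(\hat\phi-H_3)\ge0$ on the imaginary axis, and $\phi$ is a sum of two copositive kernels. ∎

## V. Non-exponential distributions

We now use Erlang transition times to show that the threshold has to deteriorate as states are added. In both constructions we first force a single node periodically. We then supply the forcing from time-shifted copies of that node.

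For a prescribed bounded periodic $\lambda\ge0$, equation (2) with $J=\lambda S$ is linear. By Assumption III.1, its transition matrix over one period is column-stochastic with a positive $S$-row. It therefore strictly contracts zero-sum vectors in the $\ell^1$ norm. Hence there is a unique periodic probability solution, which we call the *response* to $\lambda$. The response attracts exponentially, has $S>0$, and depends continuously on $\lambda$ in the uniform norm for a fixed period.

**Lemma V.1 (Adding a slow vaccine).** *Let $p$ be the response of a node to $\lambda$. One vigilant state can be added so that the new response satisfies $S^*_{\rm new}\le2\langle S_{\rm new}\rangle$ and, on the old states, is uniformly as close to $p/2$ as desired.*

*Proof.* Let $q=1/\langle S\rangle$. Add a state $U$, entered from $S$ at rate $\eta q$ and left for $S$ at rate $\eta$. Then $1/S^*_{\rm new}=1/S^*+q$, and periodicity gives $\langle U\rangle=q\langle S_{\rm new}\rangle$.

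The new responses are equicontinuous as $\eta\to0$. In any limit, $U$ is constant and the old components equal $(1-U)p$, by uniqueness of the response. Thus $U=q(1-U)\langle S\rangle=1-U$, so $U=1/2$. Finally, $S^*_{\rm new}/\langle S_{\rm new}\rangle\to2q/(q+1/S^*)<2$. ∎

**Theorem V.2 (Persistence with constant contacts).** *For every $\varepsilon>0$, there is a model (1) with identical nodes and constant contacts that satisfies Assumption III.1, has $R_0<\varepsilon$, and has a periodic solution with $I_i^1>0$ for all $i$. One may take either $m=1$ with $n$ large, or $n=2$ with $m$ large.*

*Proof.* Let $\chi(t)$ be the multiple of $(2+\cos2\pi t)^D$ that has mean one. Its maximum $H=\chi(0)$ is attained only at the integers. Fix the integer $D$ so large that $4/H<\varepsilon$.

**Step 1: infections concentrate at one phase.** For a large integer $a$, put $k=a^2$ and $\tau=1-1/(aH)$. Consider a node without vaccination in which an infected individual passes through $k$ consecutive stages, each with exit rate $k/\tau$, and then returns to $S$. The first stage is $I^1$ and the last is vigilant. The remaining stages may be declared all vigilant, or all infected and noncontagious. Take the response to $\lambda=a\chi$.

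Let $Y\in\mathbb R/\mathbb Z$ have density $J/\langle J\rangle$. Let $X$ be an independent Erlang variable of order $k$ and mean $\tau$. Let $W$ be the subsequent waiting time in $S$, defined by
$$\int_0^Wa\chi(Y+X+s)\,ds=E,\tag{11}$$
where $E$ is an independent unit exponential variable. If $f_X$ is the density of $X$, the response satisfies
$$S(t)=\int_{-\infty}^t(f_X*J)(s)\,e^{-\int_s^t\lambda}\,ds.$$
Hence $Y+X+W$ has the same law modulo $1$ as $Y$, and $\langle S\rangle=\langle J\rangle\,\mathbb EW$.

Both $\mathbb EW^2$ and $\mathbb E(X-1)^2$ are $O(a^{-2})$, also conditionally on $Y$. Since $\chi$ is positive and Lipschitz, (11) gives
$$\mathbb E[W\mid Y]=\frac1{a\chi(Y)}+O(a^{-2}).$$
Let $v=1/\chi-1/H$. For a smooth $1$-periodic $F$, a Taylor expansion of the identity $\mathbb EF(Y+X-1+W)=\mathbb EF(Y)$ yields
$$\mathbb E[F'(Y)v(Y)]=O(1/a).$$

So for any weak limit $\mathsf m$ of the laws of $Y$, the measure $v\,\mathsf m$ is a constant multiple of Lebesgue measure. The function $v$ vanishes only at $0$, and $1/v$ is not integrable. The constant is therefore zero, and $\mathsf m=\delta_0$.

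Put $y=(k/\tau)I^1$. This is $J$ convolved with an exponential density of mean $\tau/k$. As $a\to\infty$, we conclude that
$$\frac{y(t)\,dt}{\langle y\rangle}\to\delta_0\ \text{ weakly},\qquad\frac{a\langle S\rangle}{\langle y\rangle}\to\frac1H.\tag{12}$$

**Step 2: a positive contact kernel.** With subscripts denoting Fourier coefficients, define
$$b(t)=\sum_{|j|\le D}\frac{a\chi_j}{y_j}e^{2\pi\mathrm ijt},\qquad\text{so that}\qquad\int_0^1b(s)y(t-s)\,ds=a\chi(t).\tag{13}$$
By (12), $y_j/\langle y\rangle\to1$ for $|j|\le D$, and so $\langle y\rangle b/a\to\chi>0$ uniformly. Fix $a$ so that these $y_j$ are nonzero, $b>0$, and $a\langle S\rangle/\langle y\rangle<2/H$.

These conditions are open and are unchanged when the response is multiplied by a positive constant. They therefore survive an application of Lemma V.1. After that application we also have
$$S^*\langle b\rangle=\frac{aS^*}{\langle y\rangle}<\frac4H.$$
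The node is now fixed. It has $m=1$ or $n=2$, according to the choice made in Step 1.

**Step 3: a finite network.** Let $\mathcal K$ be a small closed ball around $a\chi$ in $C(\mathbb R/\mathbb Z)$. For $\lambda\in\mathcal K$, define $y_\lambda$ from the response to $\lambda$, and define $b_\lambda$ by (13) with $y_\lambda$ in place of $y$. If the ball is small enough, then $\lambda>0$, $b_\lambda>0$ and $S^*\langle b_\lambda\rangle<4/H$ on $\mathcal K$. Moreover, $y_\lambda$ and $b_\lambda$ are uniformly bounded and uniformly Lipschitz. Set
$$\Phi_N(\lambda)(t)=\frac1N\sum_{l=1}^{N-1}b_\lambda(l/N)\,y_\lambda(t-l/N).$$
By (13), $\Phi_N(\lambda)=a\chi+O(1/N)$ uniformly on $\mathcal K$. For large $N>D$, the map $\Phi_N$ thus sends $\mathcal K$ continuously into a compact subset of $\mathcal K$. By Schauder's theorem it has a fixed point $\lambda$.

Let $p$ be the response to this $\lambda$. Take $N$ copies of the node, with
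$$\beta_{ij}^1=\frac{k}{\tau N}\,b_\lambda\Big(\frac{i-j}N\Big)\qquad(i\ne j)$$
and all other infection rates zero. The fixed-point equation says that $p_i(t)=p(t+i/N)$ solves (1) with constant contacts. The matrix $K$ is circulant and $b_\lambda$ has degree less than $N$, so
$$R_0=\frac{S^*}N\sum_{l=1}^{N-1}b_\lambda(l/N)\le S^*\langle b_\lambda\rangle<\varepsilon.\qquad∎$$

**Remark V.3 (No endemic equilibrium).** At any equilibrium with constant contacts, (4) and (7) give $S_i=S_i^*-\hat\phi_i(0)J_i\le S_i^*$. Also $\lambda=KJ$, so $J\le\operatorname{diag}(S^*)KJ$. If $R_0<1$, this forces $J=0$. Hence the disease-free equilibrium is the only equilibrium in Theorem V.2. •

With a contact schedule, a similar effect can be repeated on many time scales, at a fixed cost in states for each scale.

**Theorem V.4 (Exponential loss under contact schedules).** *There is an absolute constant $\alpha>0$ with the following property. For all $m\ge1$ and $n\ge2$, there is a model (1) with identical nodes and a periodic contact schedule that satisfies Assumption III.1, has*
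$$R_0\le36e^{-\alpha n},$$
*and has a periodic solution with $I_i^1>0$ for all $i$.*

*Proof.* A *design* consists of a node and two sets $\mathcal A,\mathcal B\subset\mathbb R$ with the following properties.

- The node has one infected state $I$, with total recovery rate at least $1$.
- Both sets have a common period $\tau$, and each is a finite union of closed intervals in every period.
- $\mathcal A$ has positive measure, and $\mathcal A-\mathcal A\subset\mathcal B=-\mathcal B$.
- The response $p$ to $\lambda=\mathbf 1_{\mathcal A}$ satisfies $S^*\le2\langle S\rangle$.

The *gain* of the design is
$$G=\frac{\langle I\mathbf 1_{\mathcal A}\rangle}{\langle\mathbf 1_{\mathcal B}\rangle\langle S\rangle}.$$
For the cycle $S\to I\to V\to S$ with unit rates and $\mathcal A=\mathcal B=\mathbb R$, this ratio equals $1$. Lemma V.1 turns that cycle into a design with two vigilant states and $G\ge1/2$.

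**Step 1: doubling the gain.** Fix
$$w=\frac1{400},\qquad k=\frac4{w^3},\qquad\ell=1-\frac{3w}2,\qquad r=\frac{\log401}{w}.$$
Given a design, let $T=M\tau/w$ for a large integer $M$. Add a chain of vigilant states $U_1\to\dots\to U_k\to S$, each with exit rate $k/(\ell T)$. Let $U_1$ be entered from $I$ at rate $r/(T\langle I\rangle)$. Replace the two sets by
$$\mathcal A'=(\mathcal A\cap[0,wT])+T\mathbb Z,\qquad\mathcal B'=(\mathcal B\cap[-wT,wT])+T\mathbb Z.$$
Then $\mathcal A'-\mathcal A'\subset\mathcal B'=-\mathcal B'$ and $\langle\mathbf 1_{\mathcal B'}\rangle=2w\langle\mathbf 1_{\mathcal B}\rangle$.

Let $y$ be the new response restricted to the old states, and put $P=\mathbf 1^Ty$. All new rates are $O(1/T)$, and so is $\dot P$. On $[0,wT]$, the zero-sum vector $y-Pp$ solves the old forced equation up to an error $O(1/T)$. On $[wT,T]$, the same holds for $y-Pp^*$ and the old unforced equation. Hence there are $C,\kappa>0$, independent of $T$, such that
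$$
\begin{aligned}
|y-Pp|&\le C(e^{-\kappa t}+1/T)&&\text{on }[0,wT],\\
|y-Pp^*|&\le C(e^{-\kappa(t-wT)}+1/T)&&\text{on }[wT,T].
\end{aligned}\tag{14}
$$

As functions of $t/T$, the variables $P,U_1,\dots,U_k$ are uniformly Lipschitz. By (14), every limit as $M\to\infty$ is a $1$-periodic probability solution for the cycle
$$P\to U_1\to\dots\to U_k\to P.$$
In this cycle the first rate is $r$ on $[0,w]+\mathbb Z$ and zero elsewhere, and the other rates are $k/\ell$. That solution is unique, and we denote its first component by $\bar P$. Using (14) again, we get
$$\langle I'\mathbf 1_{\mathcal A'}\rangle\to\langle I\mathbf 1_{\mathcal A}\rangle\int_0^w\bar P,\qquad\langle S'\rangle\to\langle S\rangle\int_0^w\bar P+S^*\!\int_w^1\bar P\le2\langle S\rangle\int_0^1\bar P.\tag{15}$$

We claim that the mean stay in $P$ in the limiting cycle is at most $5w$. An individual leaves $P$ at a phase in $[0,w]$. By Chebyshev's inequality, its trip through the $U_j$ lasts between $1-2w$ and $1-w$ with probability at least $1-4/(kw^2)=1-w$. In that event, it returns at most $2w$ before an integer time. So the mean time from its return to the next integer is at most $3w$. From an integer time onward, it misses on average $1/(e^{rw}-1)=w$ windows. Each miss costs one unit of time, and the final window costs at most $w$. This proves the claim.

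The mean occupancy of $P$ equals the mean flux times the mean stay. Therefore
$$\int_0^1\bar P\le5w\cdot r\int_0^w\bar P.$$
By (15), the new ratio $G'$ satisfies
$$\liminf_{M\to\infty}\frac{G'}G\ge\frac1{20rw^2}=\frac{20}{\log401}>3.$$
Take $M$ large and apply Lemma V.1. This gives a design with $k+1$ more vigilant states and gain at least $2G$.

Repeat this step $h=\lfloor(n-2)/(k+1)\rfloor$ times. The resulting design has at most $n$ vigilant states and $G\ge2^{h-1}$.

**Step 2: the network.** Take $N$ copies of the node in this design. Let $s_i=i\tau/N$ and $b=2/\langle I\mathbf 1_{\mathcal A}\rangle$, and set
$$\beta_{ij}^1=\frac bN\mathbf 1_{\mathcal B}(s_i-s_j)\qquad(i\ne j).$$
If $t+s_i\in\mathcal A$, the inclusion $\mathcal A-\mathcal A\subset\mathcal B$ gives
$$\Lambda_i(t):=\sum_{j\ne i}\beta_{ij}^1I(t+s_j)\ge\frac bN\sum_{j\ne i}(I\mathbf 1_{\mathcal A})(t+s_j).$$
The right side is a Riemann sum that tends to $2$, uniformly in $t$ and $i$. For large $N$ it is at least $1$.

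Define $u_{ij}(t)=1/\Lambda_i(t)$ when $t+s_i\in\mathcal A$, and $u_{ij}(t)=0$ otherwise. This is a periodic contact schedule, and under it $p_i(t)=p(t+s_i)$ solves (1).

Since the recovery rate is at least $1$, we have $K_{ij}\le\beta_{ij}^1$. Hence
$$\limsup_{N\to\infty}R_0\le S^*b\langle\mathbf 1_{\mathcal B}\rangle\le\frac4G\le8\cdot2^{-h}.$$
For large $N$ this gives $R_0\le9\cdot2^{-h}\le36\cdot2^{-n/(k+1)}$, so we may take $\alpha=(\log2)/(k+1)$. To obtain exactly $m$ infected and $n$ vigilant states, add noncontagious states that are never entered and from which $S$ is reachable. ∎

## VI. Conclusions

Let $R(m,n)$ be the largest number such that $R_0<R(m,n)$ guarantees global stability for all graphs, all rates satisfying Assumption III.1, and all contact schedules. We have proved that
$$256^{-(m+n)}\le R(m,n)\le36e^{-\alpha n}\qquad(n\ge2).$$
Thus $R(m,n)=e^{-\Theta(n)}$ as $n\to\infty$ with $m=O(n)$.

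For constant contacts the same lower bound holds, and no positive bound is valid for all numbers of states. Whether the loss is exponential in that setting remains open. So do the true dependence on $m$ for fixed $n$, and the smallest pairs $(m,n)$ for which the conjecture of [1] fails.
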